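\documentclass[journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{assu}[theorem]{Assumption}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\SVD}{\mathrm{SVD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\train}{\mathrm{train}}

\begin{document}
\title{A Short Proof of the NORST Guarantee\\ for Robust Subspace Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust subspace tracking (ST) is the task of following a slowly changing $r$-dimensional subspace of $\mathbb{R}^n$ from data corrupted by sparse outliers and small noise. Narayanamurthy and Vaswani showed that their algorithm NORST detects each subspace change within $O(r\log n)$ samples, and reaches accuracy $\eps$ within $O(r\log n\log(1/\eps))$ samples. We give a short, self-contained proof of this guarantee for the same algorithm. Its only non-elementary ingredient is one application of the matrix Bernstein inequality, which handles subspace update, change detection and false alarms together.

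The proof also needs weaker assumptions. The mini-batch size and the inverse of the outlier fraction per row grow linearly with the condition number, instead of quadratically. Three details of the printed statement need correcting. We prove the corrected form, which agrees with the lemmas of the original paper, and show by example that each correction is necessary.
\end{abstract}

\section{Introduction}
Principal Components Analysis (PCA) fits a low-dimensional subspace to data by a truncated singular value decomposition (SVD). A few grossly corrupted entries can ruin the fit. Robust PCA addresses this by modeling the data matrix as low-rank plus sparse, and it has provable convex \cite{rpca} and non-convex \cite{altproj} solutions.

In {\em robust subspace tracking (ST)}, the data vectors arrive one at a time and their subspace may change. Recursive projected compressive sensing (ReProCS) \cite{reprocs,dynrpca} alternates between using the current subspace estimate to remove the outliers and using the cleaned data to improve the estimate. Its version with nearly optimal delay is NORST, due to Narayanamurthy and Vaswani \cite{icml,source}. The main theorem of \cite[Sec.~III-D]{source} is the correctness guarantee for NORST.

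\smallskip\noindent{\em Contributions.}
(1) We give a short proof of that theorem which uses none of the lemmas of \cite{source}, no restricted isometry theory and no $\sin\theta$ theorem.
(2) The proof improves the dependence on the condition number $f$. Mini-batches of size $Cfr\log n$ suffice, and a fraction $c/f$ of each row may be corrupted. In \cite{source} these are $Cf^2r\log n$ and $c/f^2$.

\smallskip\noindent{\em Organization.}
Sec.~\ref{sec:pca} states a result about a single mini-batch. Sec.~\ref{sec:norst} describes NORST, states its guarantee, and compares the statement with that of \cite{source}. Sec.~\ref{sec:related} discusses earlier work. The correctness proof consists of Sec.~\ref{sec:proof} and Appendix~\ref{app:pca}. Sec.~\ref{sec:end} concludes.

\subsection{Notation}
We follow the notation of \cite{source}. Intervals $[a,b)$ consist of integers, $\|\cdot\|$ is the Euclidean or spectral norm, $'$ is the transpose, and $\dagger$ is the pseudo-inverse. The columns of $M$ indexed by $\T$ form $M_\T$. The $i$-th largest singular value of $M$ is $\sigma_i(M)$, and $\SVD_r[M]$ holds its top $r$ left singular vectors, with ties broken by a fixed rule. Logarithms are natural, $n\ge2$, and $C,c$ are positive absolute constants.

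A {\em basis matrix} has orthonormal columns. For $n\times r$ basis matrices, let $\SE(P_1,P_2):=\|(I-P_1P_1')P_2\|$. This is symmetric, because its square is $1-\sigma_r^2(P_1'P_2)$. It obeys the triangle inequality, as one sees by inserting $I=P_2P_2'+(I-P_2P_2')$ in front of $P_3$ in $(I-P_1P_1')P_3$.

\subsection{Why the proof is simpler}
The proof in \cite{source} expands the sample covariance of the cleaned data into signal, noise and cross terms. It controls these by a matrix Cauchy--Schwarz inequality and six concentration bounds, and then applies the Davis--Kahan theorem \cite{dk}. Outlier recovery rests on a formula for restricted isometry constants \cite{reprocs} and on the theorem of Cand\`es \cite{rip}. The first update, the later updates and change detection each have a lemma. These are joined through nested events that branch on the detection time. Three observations remove most of this work.

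(1) It suffices to bound the spectral norm of the error left by outlier removal. Its correlation with the signal never has to be computed. The error $e_t$ is supported on the outlier set $\T_t$, so
\[
\E[e_te_t']\preceq\|\E[e_te_t']\|\,I_{\T_t}I_{\T_t}' .
\]
Averaging over $t$ gains the full outlier fraction per row, where Cauchy--Schwarz gains its square root. The resulting norm bound gives both sides of the detection test by the triangle inequality. One matrix identity then gives the subspace update bound.

(2) Incoherence bounds $\|P'h\|$ by a small multiple of $\|h\|_1$ for every vector $h$, sparse or not. It therefore applies directly to the error of $l_1$ minimization.

(3) We take a union bound over all possible starting times of a mini-batch, whether or not the algorithm uses them. After that the argument is a deterministic induction.

\section{PCA in Sparse Data-Dependent Noise}\label{sec:pca}

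\subsection{Problem setting}
The following assumption on the subspace coefficients $a_t\in\mathbb{R}^r$ and the small noise $\nu_t\in\mathbb{R}^n$ is used throughout.

\begin{assu}[Statistical model]\label{as:stat}
The pairs $(a_t,\nu_t)$ are independent over $t$. The matrix $\Lambda=\E[a_ta_t']$ does not depend on $t$, and its extreme eigenvalues are $\lambda^+\ge\lambda^->0$. Moreover,
\[
\E[\nu_ta_t']=0,\qquad \|\E[\nu_t\nu_t']\|\le\lambda_v^+,\qquad
\|a_t\|^2\le\mu r\lambda^+,\qquad \|\nu_t\|^2\le r_v\lambda_v^+ .
\]
The noise level $\gamma:=\sqrt{\lambda_v^+/\lambda^-}$ is at most $0.01$. We write $f:=\lambda^+/\lambda^-$ and $R:=\max(\mu fr,r_v)$.
\end{assu}

Fix an $n\times r$ basis matrix $P$, an $n\times n$ orthogonal projection $\Psi$, and sets $\T_1,\dots,\T_\alpha\subseteq\{1,\dots,n\}$. Fix also $n\times n$ matrices $M_t$ such that
\begin{equation}\label{eq:M}
M_t=M_t\Psi,\qquad \|M_t\|^2\le 10/9,\qquad\text{the rows of $M_t$ outside $\T_t$ are zero.}
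\end{equation}
We are given $\hat L=[\hat\ell_1,\dots,\hat\ell_\alpha]$, where
\begin{equation}\label{eq:lhat}
\hat\ell_t=(I-M_t)(\ell_t+\nu_t),\qquad \ell_t=Pa_t .
\end{equation}
In the application, $\Psi$ projects orthogonally to the previous subspace estimate. Then $q:=\|\Psi P\|\le1$ is the error of that estimate.

\subsection{Guarantee for the SVD solution}
\begin{theorem}[One mini-batch]\label{thm:pca}
In the above setting, let Assumption~\ref{as:stat} hold and let $\alpha\ge CR\log n$. Suppose that each index lies in at most $0.001\alpha/f$ of the sets $\T_t$. Then, with probability at least $1-n^{-10}$,
\begin{gather}
\SE(\SVD_r[\hat L],P)\le\max(0.3q,\ 0.18\gamma),\label{eq:update}\\
0.96q-1.04\gamma\ \le\ \frac{\|\Psi\hat L\|}{\sqrt{\alpha\lambda^-}}\ \le\ 1.04(\sqrt f\,q+\gamma).\label{eq:test}
\end{gather}
\end{theorem}
The proof is in Appendix~\ref{app:pca}. By \eqref{eq:update}, an update contracts the error until it is well below the noise level. By \eqref{eq:test}, the computable quantity $\|\Psi\hat L\|$ shows whether the previous estimate is still accurate.

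\section{Nearly Optimal Robust Subspace Tracking (NORST)}\label{sec:norst}

\subsection{Problem setting}
The observations are
\[
y_t=\ell_t+x_t+\nu_t,\qquad \ell_t=P_{(t)}a_t,\qquad t=1,\dots,d.
\]
The outlier vector $x_t$ has support $\T_t$, and its nonzero entries have magnitude at least $x_{\min}$. There are times $1=t_0<t_1<\dots<t_{J+1}=d+1$ and $n\times r$ basis matrices $P_j$ such that $P_{(t)}=P_j$ on the {\em segment} $[t_j,t_{j+1})$. An initial estimate $\hat P_0$ is available at time $t_\train$. Put
\[
\SE_0:=\SE(\hat P_0,P_0),\qquad \SE_j:=\SE(P_{j-1},P_j)\ \ (j\ge1),\qquad \Delta:=\max_{0\le j\le J}\SE_j .
\]
We treat $\hat P_0$ and the supports as deterministic. If they are random and independent of $(a_t,\nu_t)_{t>t_\train}$, condition on them. The outlier values may depend on the data in any way.

\subsection{The NORST algorithm}
This is Algorithm~1 of \cite{source}, without its optional smoothing pass. Let $\hat P_{(t_\train)}:=\hat P_0$, and let $\hat t_0:=t_\train+1$ be the first time processed. The declared change times $\hat t_j$ determine the mini-batches
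\[
\J_{j,k}:=[\hat t_j+(k-1)\alpha,\ \hat t_j+k\alpha),\qquad k\ge1 .
\]
Write $\hat L_{t;\alpha}:=[\hat\ell_{t-\alpha+1},\dots,\hat\ell_t]$. At each time $t\ge\hat t_0$, let $j$ be the number of changes declared so far, let $\Psi:=I-\hat P_{(t-1)}\hat P_{(t-1)}'$, and do the following.
\begin{enumerate}
\item {\em Projected compressive sensing (CS).} Let $\hat x_{t,cs}$ minimize $\|x\|_1$ subject to $\|\Psi(y_t-x)\|\le\xi$. Set
\[
\hat\T_t:=\{i:|(\hat x_{t,cs})_i|>\omega_{supp}\},\qquad
\hat x_t:=I_{\hat\T_t}(\Psi_{\hat\T_t})^\dagger\Psi y_t,\qquad \hat\ell_t:=y_t-\hat x_t .
\]
\item {\em Update.} If $t$ is the last instant of $\J_{j,k}$ with $k\le K$, set $\hat P_{(t)}:=\hat P_{j,k}:=\SVD_r[\hat L_{t;\alpha}]$. Otherwise set $\hat P_{(t)}:=\hat P_{(t-1)}$.
\item {\em Detect.} If $t$ is the last instant of $\J_{j,k}$ with $k>K$, and $\|\Psi\hat L_{t;\alpha}\|^2\ge\alpha\,\omega_{evals}$, declare a change and set $\hat t_{j+1}:=t$.
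\end{enumerate}
Observe that $\Psi$ is constant within each mini-batch that the algorithm uses.

\subsection{Assumptions}
\begin{assu}[Incoherence and outlier fractions]\label{as:out}
Every row of every $P_j$ has squared norm at most $\mu r/n$, and $|\T_t|\le0.001\,n/(\mu r)$ for all $t$. Among any $\alpha$ consecutive times after $t_\train$, each index lies in at most $0.001\alpha/f$ of the sets $\T_t$.
\end{assu}

\begin{assu}[Initialization and subspace change]\label{as:slow}
With $\eps$ the target accuracy, $\SE_0\le0.25$, and $3\sqrt f\,\eps\le\SE_j\le0.8$ for $j\ge1$. Also, for all $t$,
\begin{equation}\label{eq:xmin}
(\eps+\Delta)\sqrt{\mu r\lambda^+}+\|\nu_t\|\le x_{\min}/15 .
\end{equation}
\end{assu}

\subsection{Guarantee}
\begin{theorem}\label{thm:main}
Let $\eps>0$ satisfy $0.9\gamma\le\eps\le0.01$, and let Assumptions \ref{as:stat}, \ref{as:out} and \ref{as:slow} hold. Run NORST with
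\[
\alpha\ge CR\log n,\quad K\ge\log(5+5\Delta/\eps),\quad \xi=x_{\min}/15,\quad
\omega_{supp}=x_{\min}/2,\quad \omega_{evals}=2\eps^2\lambda^+ .
\]
Suppose that $t_\train\le2\alpha$ and that $t_{j+1}-t_j>(K+2)\alpha$ for all $j$. Then, with probability at least $1-dn^{-10}$, the following hold for all $0\le j\le J$ and $t>t_\train$.
\begin{enumerate}
\item Exactly $J$ changes are declared, and $t_j\le\hat t_j\le t_j+2\alpha$.
\item Both $\SE(\hat P_{(t)},P_{(t)})$ and $\SE(\hat P_{(t-1)},P_{(t)})$ are at most
\[
\begin{cases}
\eps+\SE_j&\text{if }t\in[t_j,\hat t_j+\alpha),\\
\max\big(0.3^{k-1}(\eps+\SE_j),\ 0.18\gamma\big)&\text{if }t\in\J_{j,k},\ 2\le k\le K,\\
\eps/5&\text{if }t\in[\hat t_j+K\alpha,t_{j+1}).
\end{cases}
\]
\item $\hat\T_t=\T_t$, and both $\|\hat\ell_t-\ell_t\|$ and $\|\hat x_t-x_t\|$ are at most
$1.06\big(\SE(\hat P_{(t-1)},P_{(t)})\|\ell_t\|+\|\nu_t\|\big)$.
\end{enumerate}
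\end{theorem}
The proof is in Sec.~\ref{sec:proof}. The algorithm is unchanged, so its memory use is $O(n\alpha)$ and its running time, in the cost model of \cite{source}, is $O(ndr\log(1/\eps))$. Appendix~\ref{app:time} gives the count.

\smallskip\noindent{\em Comparison of the assumptions.}
In \cite{source}, $\mu$ is a constant, $r_v\le Cr$ and $t_\train=Cr$. Its choices $\alpha=Cf^2r\log n$ and $K=C\log(\Delta/\eps)$ are therefore allowed above. Its row fraction $0.001/f^2$ and its condition $\SE_j>9\sqrt f\eps$ are more restrictive than ours. Its four conditions involving $x_{\min}$ serve to ensure \eqref{eq:xmin}. They do so with its value $c_3=1/(30\sqrt\mu)$ and with $c_4=c_6=1/(60\sqrt\mu)$, $c_5=1/60$ for the constants it leaves unspecified. Its condition $c\gamma\le\eps$ appears here with $c=0.9$.

We have made two conventions of its proof explicit. First, $\Delta$ includes the initial error, as in the remark on $j=0$ in \cite[Sec.~VI-A]{source}. Second, independence over time refers to the pairs $(a_t,\nu_t)$, as its concentration bound for $\sum_t\ell_t\nu_t'$ requires.

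\smallskip\noindent{\em Comparison of the conclusions.}
Our conclusions are at least as strong as the printed ones, except in three places where the printed statement is false. In each place the lemmas of \cite[Sec.~VI-A]{source} already have the corrected form. Appendix~\ref{app:examples} gives a counterexample to each printed version.
\begin{itemize}
\item[(a)] The geometric decay needs a floor when there is noise. Those lemmas have the floor $\eps$. Ours is $0.18\gamma\le\eps/5$, which vanishes without noise.
\item[(b)] The bound in item 3 must use $\hat P_{(t-1)}$, from which $\hat\ell_t$ is computed, instead of $\hat P_{(t)}$. The two differ only at update instants.
\item[(c)] The coefficient of $\|\nu_t\|$ in item 3 cannot be $1$. The first of those lemmas has $1.2$, and we obtain $1.06$.
\end{itemize}

\section{Related Work}\label{sec:related}
The closest work is \cite{source} and its conference version \cite{icml}. We keep their plan of recovering the support exactly and then contracting the subspace error once per mini-batch. The expression \eqref{eq:lhat} for the cleaned data goes back to \cite{reprocs}. Viewing the update as PCA in data-dependent noise is due to \cite{corpca,pcadd}. The fact that $\sum_tI_{\T_t}I_{\T_t}'$ counts the outliers in each row is used in \cite{source}. The same approach is applied to missing data in \cite{miss}. The paper \cite{fed} analyzes a simpler tracker and drops the piecewise constant model. That tracker has no detection step, so its guarantee does not contain the one studied here.

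The individual devices in our proof are known. Analyzing $l_1$ minimization through a lower bound on a cone is the method of restricted eigenvalues \cite{brt} and of $l_1$-constrained minimal singular values \cite{cmsv}. Concentration of the sample covariance of bounded vectors goes back to Rudelson \cite{rudelson}, and we derive it from \cite{tropp}. The equality $\|I-M\|=\|M\|$ for a nontrivial oblique projection is classical \cite{szyld}. Comparison with an oracle that knows the support is standard in sparse recovery \cite{wainwright}.

Our perturbation step is a second-order version of the projection argument of Luo, Han and Zhang \cite[Theorems 2 and 5]{lhz}. Their first-order bound would leave an error of about $2\gamma$, which can exceed $\eps$. The benefit of projecting the noise on the row space of the signal is familiar from Cai and Zhang \cite{cz}. Our contribution is to reduce the whole NORST analysis to these few steps.

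\section{Proof of Correctness of NORST}\label{sec:proof}
Besides Theorem~\ref{thm:pca}, we need one deterministic lemma.

\subsection{Main lemma}
Call an $n\times r$ basis matrix $\hat P$ {\em admissible} if $\SE(\hat P,P_j)\le1/4$ for some $j$.

\begin{lem}[Projected CS]\label{lem:cs}
Let Assumption~\ref{as:out} hold and let $\hat P$ be admissible. Put $\Psi=I-\hat P\hat P'$ and $M_t:=I_{\T_t}(\Psi_{\T_t})^\dagger$, with $M_t=0$ if $\T_t$ is empty.
\begin{enumerate}
\item $M_t$ satisfies \eqref{eq:M}, and $\|I-M_t\|^2\le10/9$.
\item If $\|\Psi(\ell_t+\nu_t)\|\le\xi=x_{\min}/15$, then the projected CS step with this $\Psi$ and $\omega_{supp}=x_{\min}/2$ returns
\[
\hat\T_t=\T_t,\qquad \hat x_t=x_t+M_t(\ell_t+\nu_t),\qquad \hat\ell_t=(I-M_t)(\ell_t+\nu_t).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Write $\T=\T_t$, and choose $j$ with $\SE(\hat P,P_j)\le1/4$. Suppose that $\|h_{\T^c}\|_1\le\|h_\T\|_1$. Then $\|h\|_1\le2\sqrt{|\T|}\,\|h\|$, and so
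\[
\|\hat P'h\|\le\|P_j'h\|+\|\hat P'(I-P_jP_j')h\|
\le\sqrt{\mu r/n}\,\|h\|_1+\tfrac14\|h\|
\le\big(2\sqrt{0.001}+\tfrac14\big)\|h\|\le\sqrt{0.1}\,\|h\| .
\]
Hence
\begin{equation}\label{eq:cone}
\|\Psi h\|^2\ge0.9\|h\|^2\qquad\text{whenever }\|h_{\T^c}\|_1\le\|h_\T\|_1 .
\end{equation}

{\em Item 1.} We may assume that $\T$ is not empty. Applying \eqref{eq:cone} to vectors supported on $\T$ gives $\Psi_\T'\Psi_\T\succeq0.9I$. Thus $M_t=I_\T(\Psi_\T'\Psi_\T)^{-1}I_\T'\Psi$ satisfies \eqref{eq:M} and $M_tI_\T=I_\T$. Listing the coordinates in $\T$ first, we have, for some $B$,
\[
M_t=\begin{bmatrix}I&B\\0&0\end{bmatrix},\qquad I-M_t=\begin{bmatrix}0&-B\\0&I\end{bmatrix}.
\]
Both matrices have squared norm $1+\|B\|^2$.

{\em Item 2.} Let $h=\hat x_{t,cs}-x_t$. Since $x_t$ is feasible, $\|\Psi h\|\le2\xi$ and
\[
\|x_t\|_1\ge\|x_t+h\|_1\ge\|x_t\|_1-\|h_\T\|_1+\|h_{\T^c}\|_1 .
\]
So \eqref{eq:cone} applies and gives $\|h\|\le2\xi/\sqrt{0.9}<x_{\min}/2$. Thresholding at $x_{\min}/2$ therefore returns $\T$. Finally, $\hat x_t=M_ty_t$ and $M_tx_t=x_t$.
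\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Define the {\em oracle run} to be NORST with its projected CS step replaced by $\hat\ell_t:=(I-M_t)(\ell_t+\nu_t)$, where $M_t=I_{\T_t}(\Psi_{\T_t})^\dagger$ is built from the current $\Psi$. We prove items 1 and 2 for this run, and then show that NORST coincides with it.

\smallskip\noindent{\em Step 1: one good event.}
Fix $\tau>t_\train$ such that $[\tau,\tau+\alpha)$ lies in a segment $[t_j,t_{j+1})$. Take $\hat P_{(\tau-1)}$ from the oracle run. It depends only on the pairs $(a_t,\nu_t)$ with $t<\tau$, and we condition on these. Freeze $\Psi=I-\hat P_{(\tau-1)}\hat P_{(\tau-1)}'$, and use it to form the vectors \eqref{eq:lhat} for $t\in[\tau,\tau+\alpha)$, whether or not the run starts a mini-batch at $\tau$. If $\hat P_{(\tau-1)}$ is admissible, then by Lemma~\ref{lem:cs} we may apply Theorem~\ref{thm:pca} with $P=P_j$ and $q=\SE(\hat P_{(\tau-1)},P_j)$.

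Take a union bound over $\tau$. With probability at least $1-dn^{-10}$, the bounds \eqref{eq:update} and \eqref{eq:test} hold for every mini-batch of the oracle run that lies in one segment and starts from an admissible estimate. From now on we work on this event.

The detection test compares the middle term of \eqref{eq:test} with $\sqrt2\sqrt f\eps$. Since $1.04\gamma\le1.16\sqrt f\eps$, on such a mini-batch
\begin{align}
q\le\eps/5\ &\Longrightarrow\ \text{that term is at most $1.37\sqrt f\eps$, and the test does not fire;}\label{eq:quiet}\\
q\ge2.8\sqrt f\eps\ &\Longrightarrow\ \text{that term is at least $1.52\sqrt f\eps$, and the test fires.}\label{eq:fire}
\end{align}

\smallskip\noindent{\em Step 2: induction over the segments.}
Let $\hat P_{0,0}:=\hat P_0$ and $\hat P_{j,0}:=\hat P_{j-1,K}$ for $j\ge1$. We claim that, for every $j$,
\begin{equation}\label{eq:ind}
t_j\le\hat t_j\le t_j+2\alpha,\qquad \hat P_{j,0}\text{ is admissible},\qquad \SE(\hat P_{j,0},P_j)\le\eps+\SE_j .
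\end{equation}
For $j=0$ this is assumed. Suppose that it holds for $j$. Since $\hat t_j+K\alpha<t_{j+1}$, the mini-batches $\J_{j,1},\dots,\J_{j,K}$ lie in segment $j$. Applying \eqref{eq:update} to each in turn gives
\begin{equation}\label{eq:decay}
\SE(\hat P_{j,k},P_j)\le\max\big(0.3^k(\eps+\SE_j),\ 0.18\gamma\big),\qquad 0\le k\le K .
\end{equation}
For $k\ge1$ the right side is at most $0.3\cdot0.81<1/4$. So each new estimate is admissible, as the next application requires. For $k=K$ the right side is at most $\eps/5$, because $0.3^K\le e^{-K}\le\eps/(5\eps+5\Delta)$ and $0.9\gamma\le\eps$.

The estimate now stays at $\hat P_{j,K}$ while the tests run. By \eqref{eq:quiet}, no test fires before time $t_{j+1}$. For $j=J$ this means that no further change is declared. For $j<J$, the triangle inequality gives
\[
2.8\sqrt f\eps\ \le\ \SE_{j+1}-\eps/5\ \le\ \SE(\hat P_{j,K},P_{j+1})\ \le\ \SE_{j+1}+\eps/5 .
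\]
The first $\J_{j,k}$ that starts at or after $t_{j+1}$ ends before $t_{j+1}+2\alpha$, so it lies in segment $j+1$. If no earlier test has fired, its test fires by \eqref{eq:fire}. This proves \eqref{eq:ind} for $j+1$, and hence item 1.

On the three ranges of item 2, $\hat P_{(t-1)}$ equals $\hat P_{j,0}$, $\hat P_{j,k-1}$ and $\hat P_{j,K}$ respectively. The estimate $\hat P_{(t)}$ is either the same matrix or the next update in the same segment. The bound \eqref{eq:decay} does not increase with $k$, so item 2 follows.

\smallskip\noindent{\em Step 3: NORST equals the oracle run.}
Suppose that the two runs agree before time $t$. By Step 2, their common estimate $\hat P_{(t-1)}$ is admissible and $\SE(\hat P_{(t-1)},P_{(t)})\le\eps+\Delta$. So \eqref{eq:xmin} gives $\|\Psi(\ell_t+\nu_t)\|\le\xi$. By Lemma~\ref{lem:cs}, NORST finds $\hat\T_t=\T_t$ and computes the same $\hat\ell_t$ as the oracle run. By induction the runs agree at all times. The same lemma gives
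\[
\hat x_t-x_t=M_t\Psi\ell_t+M_t\nu_t,\qquad \hat\ell_t-\ell_t=-M_t\Psi\ell_t+(I-M_t)\nu_t .
\]
Item 3 follows from $\|\Psi\ell_t\|\le\SE(\hat P_{(t-1)},P_{(t)})\|\ell_t\|$ and $\sqrt{10/9}<1.06$. \qed

\section{Conclusions and Future Directions}\label{sec:end}
The NORST guarantee follows from the cone inequality \eqref{eq:cone}, one covariance estimate per mini-batch, and a deterministic induction. We have not revisited the other results of \cite{source}, namely its PCA theorem for general data-dependent noise, its smoothing corollary and its extensions. None of them is needed here. We do not know whether the remaining factor $f$ in the outlier fraction per row is necessary.

\appendices

\section{Proof of Theorem~\ref{thm:pca}}\label{app:pca}
We use the matrix Bernstein inequality \cite[Theorem 1.6]{tropp} in the following form. If $X_t$ are independent, zero-mean, symmetric $m\times m$ matrices with $\|X_t\|\le D$ and $\|\sum_t\E X_t^2\|\le v$, then for $u>0$,
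\[
\Pr\Big(\Big\|\sum_tX_t\Big\|\ge u\Big)\le2m\exp\Big(-\frac{u^2/2}{v+Du/3}\Big).
\]

Rescale the data so that $\lambda^-=1$. Then $\lambda^+=f$ and $\lambda_v^+=\gamma^2$. Let $e_t:=M_t(Pa_t+\nu_t)$. Let $A$, $V$ and $W$ be the matrices with columns $a_t/\sqrt\alpha$, $\nu_t/\sqrt\alpha$ and $e_t/\sqrt\alpha$. Then
\[
Y:=\hat L/\sqrt\alpha=PA+N,\qquad N:=V-W .
\]

\smallskip\noindent{\em Step 1: the sparse error.}
Put $\rho:=(q+\gamma)/30$. By \eqref{eq:M}, $e_t=M_t(\Psi Pa_t+\nu_t)$, and so
\[
\|e_t\|^2\le\tfrac{10}9(q+\gamma)^2R=1000R\rho^2,\qquad
\|\E[e_te_t']\|\le\tfrac{10}9(fq^2+\gamma^2)\le1000f\rho^2 .
\]
The matrix $\E[e_te_t']$ vanishes outside $\T_t\times\T_t$, so $\E[e_te_t']\preceq1000f\rho^2I_{\T_t}I_{\T_t}'$. The matrix $\sum_tI_{\T_t}I_{\T_t}'$ is diagonal, with entries at most $0.001\alpha/f$. Therefore
\[
\frac1\alpha\sum_t\E[e_te_t']\preceq\rho^2I .
\]

\smallskip\noindent{\em Step 2: one concentration bound.}
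Stack the three normalized vectors as
\[
z_t:=\begin{bmatrix}\Lambda^{-1/2}a_t\\ \nu_t/\gamma\\ e_t/\rho\end{bmatrix}\in\mathbb{R}^{r+2n},
\qquad S:=\frac1\alpha\sum_t\E[z_tz_t'] .
\]
If $\gamma$ or $\rho$ is zero, so is the vector it divides, and we take that block to be zero. We have $\|z_t\|^2\le D:=1002R$. The matrix $S$ is positive semidefinite and its three diagonal blocks have norm at most $1$, so $\|S\|\le3$.

The matrices $X_t:=z_tz_t'-\E[z_tz_t']$ satisfy $\|X_t\|\le D$ and $\sum_t\E X_t^2\preceq\sum_t\E[\|z_t\|^2z_tz_t']\preceq\alpha DS$. Matrix Bernstein with $v=3\alpha D$ and $u=0.01\alpha$ gives
\[
\Big\|\frac1\alpha\sum_tz_tz_t'-S\Big\|\le0.01,
\]
except with probability at most $6n\exp(-c\alpha/R)\le n^{-10}$. Assume this bound from now on. Let $Z:=\Lambda^{-1/2}A$. Reading off four blocks, and using $\E[\nu_ta_t']=0$, we get
\[
\|ZZ'-I\|\le0.01,\qquad\|VZ'\|\le0.01\gamma,\qquad\|V\|\le1.005\gamma,\qquad\|W\|\le1.005\rho=0.0335(q+\gamma).
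\]
Since $A=\Lambda^{1/2}Z$, $q\le1$ and $\gamma\le0.01$, it follows that
\begin{equation}\label{eq:norms}
\sigma_r(A)\ge\sqrt{0.99}>0.994,\qquad\|A\|\le1.005\sqrt f,\qquad\|N\|\le0.034q+1.04\gamma\le0.045 .
\end{equation}
Now $\|\Psi Y\|$ differs from $\|\Psi PA\|$ by at most $\|N\|$, and $q\,\sigma_r(A)\le\|\Psi PA\|\le q\|A\|$. This proves \eqref{eq:test}.

\smallskip\noindent{\em Step 3: the new subspace.}
Let $\hat P=\SVD_r[Y]$ and $\Phi=I-\hat P\hat P'$. Because $PA$ has rank $r$, we have $\sigma_{r+1}(Y)\le\|N\|$. Hence $\|\Phi Y\|\le\|N\|$ and $\|\Phi YY'\|\le\|N\|^2$. From $PA=Y-N$ and $A'=(Y-N)'P$ we obtain the identity
\[
\Phi P\,AA'=\Phi Y(Y-N)'P-\Phi NA' .
\]
Multiplying on the right by $(AA')^{-1}$ gives
\begin{equation}\label{eq:perturb}
\SE(\hat P,P)=\|\Phi P\|\le\frac{2\|N\|^2}{\sigma_r^2(A)}+\|NA^\dagger\| .
\end{equation}
By \eqref{eq:norms}, the first term is at most $0.091\|N\|$. Since $A^\dagger=Z'(ZZ')^{-1}\Lambda^{-1/2}$, we have $\|VA^\dagger\|\le0.01\gamma/0.99\le0.011\gamma$. Also, $\|WA^\dagger\|\le\|W\|/0.994\le0.034(q+\gamma)$. Altogether,
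\[
\SE(\hat P,P)\le0.091(0.034q+1.04\gamma)+0.011\gamma+0.034(q+\gamma)\le0.04q+0.14\gamma .
\]
This implies \eqref{eq:update}, because $0.04/0.3+0.14/0.18<1$. \qed

\section{Time and Memory Complexity}\label{app:time}
As in \cite{source}, the guarantee concerns the exact outputs of the subroutines, and time is counted by charging each iterative solver $O(\log(1/\eps))$ iterations. That paper bases these charges on \cite{xz,musco}. We adopt the same cost model and prove nothing new about the solvers.

A product with $\Psi$ costs $O(nr)$, so the projected CS step costs $O(nr\log(1/\eps))$ per sample. Its least squares problem is well conditioned by \eqref{eq:cone}. There are $O(d/\alpha)$ mini-batches, and each needs one truncated SVD, at cost $O(n\alpha r\log(1/\eps))$. Every update has a constant gap, since \eqref{eq:norms} gives $\sigma_{r+1}(Y)/\sigma_r(Y)<0.05$. The total after initialization is $O(ndr\log(1/\eps))$. Only one mini-batch and one basis matrix are stored, which takes $O(n\alpha)$ memory.

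\section{The Three Corrections Are Necessary}\label{app:examples}
These examples are not used in the proof. In all of them $r=1$, $\mu=2$, $P_0=(1,\dots,1)'/\sqrt n$, and $n$ and $x_{\min}$ are large. We take $\nu_t=\gamma s_tu$, where $u$ is a unit vector and all the $a_t$ and $s_t$ are independent fair signs. Thus $\lambda^+=\lambda^-=1$. Each failure below occurs with probability one.

\smallskip\noindent{\em (a) The floor.}
Take no outliers, $\gamma=\eps=1/n$, an odd $\alpha$ of order $\log n$, and two changes with $\SE_1=1/2$ and $\SE_2=10\eps$. Let $u$ be orthogonal to every $P_j$. In the basis $(P_2,u)$, a mini-batch from the last segment has sample second moment
\[
\begin{bmatrix}1&\eta\\ \eta&\eps^2\end{bmatrix},\qquad \eps/\alpha\le|\eta|\le\eps .
\]
Its top eigenvector makes an angle $\theta$ with $P_2$, where $\tan2\theta=2|\eta|/(1-\eps^2)$. So every update there has error at least $\eps/(2\alpha)$. For $k=K\ge\log(\Delta/\eps)$, the printed bound $0.3^{k-1}(\eps+\SE_2)$ is at most $74\eps^2$, which is smaller for large $n$.

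\smallskip\noindent{\em (b) The time index.}
Take $\gamma=0$ and $0<\SE_0\le1/4$. Place a single outlier at the last instant $t$ of $\J_{0,1}$, in a coordinate where $\Psi P_0$ is nonzero. Then $\delta:=\|\hat\ell_t-\ell_t\|$ lies in $(0,1)$, and the other columns of the mini-batch are exact. By \eqref{eq:perturb}, $\SE(\hat P_{(t)},P_0)\le(2\delta^2+\delta)/\alpha\le3\delta/\alpha$. The printed bound $\delta\le1.2\,\SE(\hat P_{(t)},P_0)\|\ell_t\|$ therefore fails once $\alpha\ge4$.

\smallskip\noindent{\em (c) The noise coefficient.}
Take $\gamma>0$, $\hat P_0=P_0$, $u=(0,1,\dots,1)'/\sqrt{n-1}$, and $\T_t=\{1\}$ at $t=\hat t_0$. The map $I-M_t$ replaces the first entry of a vector by the mean of its other entries. Hence $\|\hat\ell_t-\ell_t\|=\sqrt{n/(n-1)}\,\|\nu_t\|>\|\nu_t\|$, although the subspace error is zero.

\end{document}
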